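# APPROXIMATE REFINEMENT OF POLYHEDRAL PARTITIONS BY BRANCHING TREES WITH AN EXPONENT SUBLINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise polyhedral relaxation may use any partition of its domain, whereas spatial branch-and-bound can only use partitions generated by a tree. We bound the cost of this restriction when branching on arbitrary hyperplanes is allowed. Fix the dimension $n$, and consider $L$ polytopes in $[0,1]^n$ with disjoint interiors and a bounded number of facets each. We show that they are refined, up to tolerance $\varepsilon$, by a tree with $L^{O(n^{2/3}\log^3 n)}\,\mathrm{polylog}(1/\varepsilon)$ leaves, up to a constant factor. For polytopes at mutual distance at least $\varepsilon$, the tree can be chosen to separate them exactly. The classical bound of Paterson and Yao for binary space partitions has exponent $n-1$, with no dependence on distances. For arbitrary affine subspaces of codimension $k$, we obtain exact separation from the interiors of the leaves with exponent $O(n\log^3 n/\sqrt k)$, without any tolerance or disjointness assumption. For infinitely many $n$, the exponent for disjoint polytopes cannot be smaller than $\sqrt n-1$.

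**Key words.** Piecewise polyhedral relaxations, Spatial branch-and-bound, Non-regular partitioning, Binary space partitions

**AMS subject classifications.** 90C26, 90C57, 52C45, 68U05

## 1. Introduction.

We study certificates for bounds on problems of the form

$$
\max\{\boldsymbol c^\intercal(\boldsymbol z,\boldsymbol w)\mid A(\boldsymbol z,\boldsymbol w)\le \boldsymbol b,\ \boldsymbol w=f(\boldsymbol z),\ \boldsymbol z\in\mathcal Z\}, \tag{1.1}
$$

where $\mathcal Z=[0,1]^n$, $n\ge2$, and the components of $f$ are multilinear or, more generally, Lipschitz. A *piecewise polyhedral relaxation (PPR)* partitions $\mathcal Z$ into polytopes $P_1,\dots,P_L$ and replaces the graph of $f$ over $P_i$ with a polytope $\bar P_i$ that contains it. Spatial branch-and-bound also partitions $\mathcal Z$, but it must do so by splitting one polytope at a time.

Kim, Richard, and Tawarmalani give an ideal formulation for a PPR over any polyhedral partition [13, section 3.2]. They also show that a branch-and-bound tree can be exponentially smaller than every regular grid that refines the same partition [13, Remark 3.2]. This raises the comparison at the other end: how much can be saved by using partitions that no tree generates? Their Example 2 raises a second question, namely how many convex pieces are needed for the region left over by some prescribed cells. We bound both quantities.

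Unless stated otherwise, polytopes are full-dimensional. A *branching tree* of a polytope $K$ is a rooted binary tree with root $K$ in which every inner node is split by a hyperplane into its two children. Let $P_1,\dots,P_L\subseteq\mathcal Z$ be polytopes with pairwise disjoint interiors. Their *leftover region* is $P_0:=\operatorname{cl}(\mathcal Z\setminus\bigcup_{i\ge1}P_i)$, which is empty for a partition. A tree *$\varepsilon$-refines* these polytopes if, for each leaf $X$, there is an $i\in\{0,\dots,L\}$ such that every point of $X$ is within Euclidean distance $\varepsilon$ of $P_i$. Logarithms are natural, and $O(\cdot)$ hides absolute constants, except when we quote earlier work in fixed dimension.

THEOREM 1.1. *There is an absolute constant $c_0$ with the following property. For all $n$ and $q$, there is a constant $C=C(n,q)$ such that any $L$ polytopes in $\mathcal Z$ with pairwise disjoint interiors and at most $q$ facets each are $\varepsilon$-refined, for any $\varepsilon\in(0,1/2]$, by a branching tree of $\mathcal Z$ with at most*

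$$
C\,L^{c_0 n^{2/3}\log^3 n}\,\bigl(\log(2/\varepsilon)\bigr)^{C} \tag{1.2}
$$

*leaves.*

One ingredient of the proof needs neither disjointness nor a tolerance.

THEOREM 1.2. *Let $1\le k\le n$. For any $L$ affine subspaces of codimension at least $k$ in $\mathbb R^n$, every polytope has a branching tree with at most $C(n)\,L^{O(n\log^3 n/\sqrt k)}$ leaves whose interiors meet none of the subspaces.*

In computational geometry, branching trees are called binary space partitions; see the survey [20]. Paterson and Yao [17] proved that $L$ disjoint $(n-1)$-simplices admit one of size $O(L^{n-1})$ for $n\ge3$. Better bounds are known for axis-parallel objects [18, 5]. In particular, partitions into hyper-rectangles admit trees of size $O(L^{(n+1)/3})$ [11]. We are not aware of an earlier bound with exponent $o(n)$ for general simplices, even with a tolerance. For affine subspaces of dimension $d$, projecting onto $\mathbb R^{d+1}$ gives exponent $d+1$. When $d$ is about $n/2$, Theorem 1.2 replaces this with $O(\sqrt n\log^3n)$. A Boolean analogue of our question, which compares subcube partitions with decision trees, is studied in [6].

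Our improvement is asymptotic in $n$, and we have not optimized constants. The trees branch on general hyperplanes. For polytopes that touch, we obtain approximate refinement only.

The proof rests on a counting principle. Suppose that a tree is built in rounds, and that the hyperplanes used in a round depend only on a short *record* of the earlier rounds. All leaves with the same record are cells of one small arrangement. The size of the tree is therefore governed by the number of records, and hardly at all by the number of cuts per round. A round may locate a point accurately in all $n$ coordinates, provided that it passes on only $o(n)$ bits per unit of progress. Faces of codimension $k$ can be handled with about $n/\sqrt k$ bits (section 2). Disjointness allows them to be handled with about $k$ bits (section 3). The two costs balance at $k=n^{2/3}$.

Several tools come from elsewhere. We use multiplicative weights [14] and a variant of the isotropic position of [8, 2], which is applied to point location in [12]. The messages of section 2.2 follow Raz's protocol for the vector-in-subspace problem [19]; see also [9]. In section 3, the pairing argument is in the spirit of [1], and the weights that count faces are in the spirit of [4].

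## 2. Trees With Few Records.

In this section, we state the counting principle and use it to prove Theorem 1.2. A set is *live* in a polytope $X$ if it meets $\operatorname{int}X$. The *cells* of a set of hyperplanes in a polytope $Q$ are the polytopes into which these hyperplanes cut $Q$. Any $s$ hyperplanes have at most $(s+1)^n$ cells, and a branching tree can produce exactly these cells.

### 2.1. A Counting Principle.

DEFINITION 2.1. *Let $\mathcal F$ be a finite indexed family of subsets of $\mathbb R^n$, and let $\tau,h\ge1$. We call $\mathcal F$ $(\tau,h)$-steerable in a polytope $Q$ if the following holds. For every positive probability vector $\mu$ on $\mathcal F$, there are a set $\mathcal H(\mu)$ of at most $h$ hyperplanes and a nonempty finite list $\mathcal M(\mu)$ of messages $(D,\gamma)$, with $D\subseteq\mathcal F$ and $1/h\le\gamma\le1$, such that:*

*(S1) $\sum_{(D,\gamma)\in\mathcal M(\mu)}e^{-\tau\gamma}\le1$;*

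*(S2) for every cell $X$ of $\mathcal H(\mu)$ in $Q$ and every probability vector $p$ supported on the members that are live in $X$, some message satisfies $\mu(D)-2p(D)\ge\gamma$.*

A message names a set $D$ that is heavy under $\mu$ but contains few live members. Condition (S1) charges it $\tau\gamma$ units of information for progress $\gamma$.

PROPOSITION 2.2. *Let $\mathcal F$ be $(\tau,h)$-steerable in $Q$, let $\omega$ be a positive weight vector on $\mathcal F$, and let $R\ge2$. Set $s=h^2(4\log R+1)$. Then $Q$ has a branching tree with at most $(eR^4)^\tau(s+1)^n$ leaves such that the members live in any leaf have total weight at most $\omega(\mathcal F)/R$. Each leaf is cut out of $Q$ by at most $s$ hyperplanes.*

*Proof.* Assume that $\omega(\mathcal F)=1$. For a polytope $X\subseteq Q$ and a positive vector $v$ on $\mathcal F$, define

$$
\Psi(X,v)=\Bigl(\sum_{F\in\mathcal F}v_F\Bigr)\sum_{F\text{ live in }X}\frac{\omega_F^2}{v_F}.
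$$

By the Cauchy–Schwarz inequality, the weight that is live in $X$ is at most $\Psi(X,v)^{1/2}$. We start from $(Q,\omega)$, for which $\Psi\le1$.

A round applied to $(X,v)$ proceeds as follows. Let $\mu$ be the normalization of $v$, and cut $X$ by all hyperplanes of $\mathcal H(\mu)$. For each resulting piece $X'$, let $p_F$ be proportional to $\omega_F^2/v_F$ on the members live in $X'$, and choose a message $(D,\gamma)$ as in (S2). If no member is live, choose any message. Obtain $v'$ from $v$ by halving the entries in $D$. If some member is live, then

$$
\Psi(X',v')=\Psi(X',v)\Bigl(1-\frac{\mu(D)}2\Bigr)\bigl(1+p(D)\bigr)\le e^{-\gamma/2}\,\Psi(X,v).
$$

Otherwise $\Psi(X',v')=0$. We continue from $(X',v')$ until the values $\gamma$ along the branch sum to at least $4\log R$. At that point $\Psi\le R^{-2}$, which gives the bound on the live weight.

The *record* of a leaf is its sequence of messages. Each initial part of a record determines the current vector $v$, and hence the next list and the next set of hyperplanes. No record is a proper initial part of another. Applying (S1) repeatedly gives

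$$
\sum_{\text{records}}e^{-\tau(\gamma_1+\gamma_2+\cdots)}\le1 .
$$

In every record, $\gamma_1+\gamma_2+\cdots\le4\log R+1$. Thus there are at most $(eR^4)^\tau$ records, each with at most $h(4\log R+1)$ messages. Finally, leaves with the same record are distinct cells in $Q$ of the same set of at most $s$ hyperplanes. ∎

### 2.2. Sets of Large Codimension.

Let $N=n+1$. We first find a seminorm in which no vector is close to all subspaces of a weighted family.

LEMMA 2.3. *Let $\{S_F\}_{F\in\mathcal F}$ be linear subspaces of codimension $k$ in $\mathbb R^N$, and let $\mu$ be a probability vector on $\mathcal F$. There is a nonzero $N\times N$ matrix $G$ such that*

$$
\sum_F\mu_F\operatorname{dist}(G\boldsymbol y,GS_F)^2\ge\frac kN\,\|G\boldsymbol y\|^2,\qquad\forall\boldsymbol y\in\mathbb R^N. \tag{2.1}
$$

*Proof.* For $B\succ0$, define the symmetric matrix $B_F$ by

$$
\boldsymbol y^\intercal B_F\boldsymbol y=\min_{\boldsymbol u\in S_F}(\boldsymbol y-\boldsymbol u)^\intercal B(\boldsymbol y-\boldsymbol u).
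$$

Then $B_F=B^{1/2}\Pi B^{1/2}$, where $\Pi$ is the orthogonal projection onto $(B^{1/2}S_F)^\perp$. Hence $B_F$ is continuous in $B$, $0\preceq B_F\preceq B$, and $\operatorname{tr}(B^{-1}B_F)=k$.

Fix $\delta>0$. The map that sends $B$ to $\sum_F\mu_FB_F+\delta I$, rescaled to have trace one, maps the compact convex set $\{B\succeq\frac{\delta}{1+N\delta}I\mid\operatorname{tr}B=1\}$ into itself. By Brouwer's theorem, some $B$ in this set satisfies $\sum_F\mu_FB_F+\delta I=\lambda B$. Multiplying by $B^{-1}$ and taking traces gives $\lambda\ge k/N$. Therefore, for all $\boldsymbol y$ and all choices of $\boldsymbol u_F\in S_F$,

$$
\sum_F\mu_F(\boldsymbol y-\boldsymbol u_F)^\intercal B(\boldsymbol y-\boldsymbol u_F)+\delta\|\boldsymbol y\|^2\ge\frac kN\,\boldsymbol y^\intercal B\boldsymbol y .
$$

Let $\delta\to0$ along a sequence on which $B$ converges, and let $G$ be the square root of the limit. Minimizing over the vectors $\boldsymbol u_F$ yields (2.1). ∎

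The next lemma provides a small alphabet for describing unit vectors. It is a form of Kashin representation [15].

LEMMA 2.4. *There is a set $\Xi\subseteq\{-1,1\}^N$ with $|\Xi|\le2(N+1)^4$ such that, for every unit vector $\boldsymbol x$, some random vector $\boldsymbol\xi$ with values in $\Xi$ satisfies $\mathbb E\boldsymbol\xi=\boldsymbol x/\sqrt3$ and $\mathbb E\boldsymbol\xi\boldsymbol\xi^\intercal=I$.*

*Proof.* By Carathéodory's theorem, there is a random sign vector $\boldsymbol v$ that takes at most $(N+1)^4$ values and has the same moments of degree at most four as a uniform one. Let $\Xi$ consist of these values and their negatives. Since $\mathbb E\langle\boldsymbol v,\boldsymbol y\rangle^2=\|\boldsymbol y\|^2$ and $\mathbb E\langle\boldsymbol v,\boldsymbol y\rangle^4\le3\|\boldsymbol y\|^4$, Hölder's inequality gives $\mathbb E|\langle\boldsymbol v,\boldsymbol y\rangle|\ge\|\boldsymbol y\|/\sqrt3$.

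The left-hand side is the support function of the compact convex set $\{\mathbb E[a(\boldsymbol v)\boldsymbol v]\mid -1\le a\le1\}$. This set therefore contains $\boldsymbol x/\sqrt3$. With the corresponding function $a$, take $\boldsymbol\xi=\pm\boldsymbol v$, where the sign has conditional mean $a(\boldsymbol v)$. ∎

PROPOSITION 2.5. *Let $1\le k\le n$, and suppose that each member of $\mathcal F$ lies in an affine subspace of codimension $k$. Then $\mathcal F$ is $(\tau,h)$-steerable in every polytope, where $\tau=O(n\log^3n/\sqrt k)$ and $h$ depends only on $n$.*

*Proof.* Write $\hat{\boldsymbol z}=(1,\boldsymbol z)$. For each $F$, choose a linear subspace $S_F\subseteq\mathbb R^N$ of codimension $k$ that contains $\hat{\boldsymbol z}$ for all $\boldsymbol z\in F$. Given $\mu$, take $G$ from Lemma 2.3 and let $V$ be its range. Let $\Pi_F$ be the orthogonal projection onto $V\cap(GS_F)^\perp$. Its rank is at most $k$, and $\|\Pi_F\boldsymbol x\|=\operatorname{dist}(\boldsymbol x,GS_F)$ for $\boldsymbol x\in V$.

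*The hyperplanes.* Let $\ell_1(\boldsymbol z),\ell_2(\boldsymbol z),\dots$ be the coordinates of $G\hat{\boldsymbol z}$ in an orthonormal basis of $V$. They are linearly independent affine functions. Set $M=6N$. Let $\mathcal H(\mu)$ consist of the nonempty zero sets of the functions $\ell_a$ and $\ell_a-(i/M)\ell_b$, for $a\ne b$ and integers $|i|\le M$.

Let $X$ be a cell. On $\operatorname{int}X$, one coordinate $\ell_b$ has constant sign and is the largest in absolute value. Each ratio $\ell_a/\ell_b$ stays in an interval of length $1/M$. Hence the unit vectors $G\hat{\boldsymbol z}/\|G\hat{\boldsymbol z}\|$, for $\boldsymbol z\in\operatorname{int}X$, are at mutual distance at most $2\sqrt N/M$. Fix one of them, say $\boldsymbol x$, and put $u_F=\|\Pi_F\boldsymbol x\|^2\in[0,1]$. With $t_0=k/(2N)$, we obtain

$$
\sum_F\mu_Fu_F\ge2t_0,\qquad\text{and}\qquad u_F\le\frac{4N}{M^2}\le\frac{t_0}4\quad\text{if $F$ is live in $X$}. \tag{2.2}
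$$

Let $t_j=2^jt_0$, for $j=0,\dots,J-1$, be the numbers of this form that do not exceed one. Then $J=O(\log n)$. Since

$$
\sum_F\mu_Fu_F\le t_0+\sum_j2t_j\,\mu\{F\mid u_F\ge t_j\},
$$

there is an index $j$ for which

$$
\mu\{F\mid u_F\ge t_j\}\ge\rho_j:=\frac{2^{-j}}{2J}. \tag{2.3}
$$

Note that $\rho_j\ge1/(4NJ)$ for every $j$.

*The messages.* Let $m_j=\lceil200\sqrt k/t_j\rceil$. A *trial at level $j$* consists of two sequences of $m_j$ vectors of $\Xi$, with averages $\bar{\boldsymbol\xi}$ and $\bar{\boldsymbol\xi}'$. We say that $F$ *passes* the trial if

$$
U_F:=3\langle\bar{\boldsymbol\xi},\Pi_F\bar{\boldsymbol\xi}'\rangle\ge t_j/2 .
$$

Fix an odd integer $r=O(\log n)$ with $e^{-r/8}\le1/(32NJ)$. The list $\mathcal M(\mu)$ has one message for each level $j$ and each sequence of $r$ trials at that level. Its set $D$ consists of the members that pass a majority of the trials, and its value is $\gamma_j=\rho_j/2$. The list does not depend on $X$.

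There are $|\Xi|^{2m_jr}$ messages at level $j$. Because $\sqrt k/t_j\ge1$,

$$
\log\bigl(J\,|\Xi|^{2m_jr}\bigr)=O\Bigl(\frac{\sqrt k}{t_j}\log^2n\Bigr)=O\Bigl(\gamma_j\,\frac{n\log^3n}{\sqrt k}\Bigr).
$$

Thus (S1) holds with the stated $\tau$.

*Verification of (S2).* Take $j$ as in (2.3), and abbreviate $t=t_j$ and $m=m_j$. Draw all vectors independently from the distribution that Lemma 2.4 associates with $\boldsymbol x$. Then $\mathbb EU_F=u_F$. The second moment matrix of each average is $\Sigma=\frac1mI+\frac13(1-\frac1m)\boldsymbol x\boldsymbol x^\intercal$, so

$$
\mathbb EU_F^2=9\operatorname{tr}(\Pi_F\Sigma\Pi_F\Sigma)\le\frac{9k}{m^2}+\frac{6u_F}{m}+u_F^2 .
$$

It follows that $\operatorname{Var}U_F\le9t^2/200^2+6u_Ft/200$. By Chebyshev's inequality, a member with $u_F\ge t$ fails a trial with probability less than $1/4$. Likewise, a member with $u_F\le t/4$ passes a trial with probability less than $1/4$. By Hoeffding's inequality, the majority errs in either case with probability at most $e^{-r/8}\le\rho_j/8$.

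Combining this with (2.2) and (2.3), we find that every $p$ supported on live members satisfies

$$
\mathbb E\bigl[\mu(D)-2p(D)\bigr]\ge\rho_j\Bigl(1-\frac{\rho_j}8\Bigr)-\frac{\rho_j}4\ge\gamma_j .
$$

Some message therefore satisfies (S2). Both $|\mathcal H(\mu)|$ and $1/\gamma_j$ are bounded in terms of $n$. ∎

*Proof of Theorem 1.2.* Apply Propositions 2.5 and 2.2 with unit weights and $R=2L$. No subspace is live in any leaf. The number of leaves is at most $C(n)L^{4\tau+1}$. ∎

## 3. Trees for Polytopes With Disjoint Interiors.

In section 3.1, we use disjointness to treat faces of small codimension. We prove Theorem 1.1 in section 3.2, derive consequences in section 3.3, and give a lower bound in section 3.4.

We use two standard facts about a set system of VC dimension at most $d$ under a probability measure. For $\alpha\le1/2$, there is a set of $O((d/\alpha)\log(2d/\alpha))$ points that meets every set of measure greater than $\alpha$, and a random sample of this size has this property with high probability [10]. For $m$ independent samples, the expected largest difference between empirical and true measures is $O(\sqrt{d/m})$ [22, section 8.3].

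### 3.1. Faces of Small Codimension.

The following lemma is a known cutting argument [16, 3]. We include the proof because the dependence on $d$ matters.

LEMMA 3.1. *Given a probability vector on finitely many linear functionals on $\mathbb R^d$, one can cover $\mathbb R^d$ with $(2d)^{O(d)}$ full-dimensional simplicial cones such that, on each cone, the functionals that take both signs have total probability at most $1/8$.*

*Proof.* The sets $\{g\mid g(\boldsymbol y)>0>g(\boldsymbol y')\}$, for $\boldsymbol y,\boldsymbol y'\in\mathbb R^d$, form a system of VC dimension $O(d)$. Choose $(2d)^{O(1)}$ functionals that meet every such set of probability greater than $1/(8d^2)$, and add the coordinate functionals. The resulting $m=(2d)^{O(1)}$ hyperplanes cut $\mathbb R^d$ into at most $(m+1)^d$ pointed cones. Fix an extreme ray of every nonzero face of these cones.

Let $\boldsymbol y$ lie in one of the cones, say $\sigma_d$. Subtract from $\boldsymbol y$ the largest multiple of the ray of $\sigma_d$ that keeps it in $\sigma_d$. The remainder lies in a facet $\sigma_{d-1}$ that does not contain this ray. Repeating this step shows that $\boldsymbol y$ lies in the simplicial cone generated by the rays of a chain $\sigma_d\supset\dots\supset\sigma_1$. Each member of the chain is the intersection of the previous one with one of the $m$ hyperplanes. Hence there are at most $(m+1)^dm^d$ chains.

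No chosen functional takes both signs on such a simplicial cone. Any functional that does is positive on one generator and negative on another. Each ordered pair of generators accounts for probability at most $1/(8d^2)$. ∎

PROPOSITION 3.2. *Let $1\le k\le n$, and let $Q$ and $K$ be polytopes with*

$$
Q+4(Q-Q)\subseteq\operatorname{int}K. \tag{3.1}
$$

*Let $\{P_i\}$ be finitely many polytopes with pairwise disjoint interiors. For each $i$, let $F_i$ be a proper face of $P_i$ of codimension at most $k$ that is live in $Q$, and suppose that no proper face of $F_i$ is live in $K$. Then $\{F_i\}$ is $(\tau,h)$-steerable in $Q$, where $\tau=O(k\log n)$ and $h$ depends only on $n$.*

*Proof.* The convex set $\operatorname{aff}F_i\cap\operatorname{int}K$ meets $F_i$ and misses its relative boundary. Hence

$$
\operatorname{aff}F_i\cap\operatorname{int}K\subseteq F_i. \tag{3.2}
$$

We call a vector parallel to $\operatorname{aff}F_i$ a *direction* of $F_i$. The next lemma shows that, for any two faces, a generic point of $Q$ can be separated from one of them by a hyperplane parallel to the other.

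LEMMA 3.3. *For $i\ne j$, there are affine functions $g_{ij}$ such that (i) $g_{ij}$ is constant along the directions of $F_i$, (ii) $g_{ij}\ge0$ on $F_j\cap Q$, and (iii) $\min\{g_{ij},g_{ji}\}<0$ at all points of $Q$ outside one hyperplane.*

*Proof.* Choose a nonconstant affine function $\nu$ with $\nu\le0$ on $P_i$ and $\nu\ge0$ on $P_j$. Pick $\boldsymbol z_i\in F_i\cap Q$ and $\boldsymbol z_j\in F_j\cap Q$, and set $a=-\nu(\boldsymbol z_i)\ge0$ and $b=\nu(\boldsymbol z_j)\ge0$.

If $\boldsymbol y\in Q-Q$ is a direction of $F_i$, then $\boldsymbol z_i\pm4\boldsymbol y\in F_i$ by (3.1) and (3.2). Hence $|\nabla\nu^\intercal\boldsymbol y|\le a/4$. We apply the Hahn–Banach theorem to the norm with unit ball $Q-Q$. It gives a linear function $e_i$ that agrees with $\nabla\nu$ on the directions of $F_i$ and satisfies $|e_i|\le a/4$ on $Q-Q$. The same argument for $F_j$ gives a linear function $e_j$ that agrees with $\nabla\nu$ on the directions of $F_j$ and satisfies $|e_j|\le b/4$ on $Q-Q$. In particular, $\nu\le-3a/4$ on $F_i\cap Q$ and $\nu\ge3b/4$ on $F_j\cap Q$. Define

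$$
\begin{aligned}
g_{ij}(\boldsymbol z)&=\nu(\boldsymbol z)-e_i(\boldsymbol z-\boldsymbol z_i)+\tfrac a4-\tfrac{3b}4,\\
g_{ji}(\boldsymbol z)&=-\nu(\boldsymbol z)+e_j(\boldsymbol z-\boldsymbol z_j)+\tfrac b4-\tfrac{3a}4 .
\end{aligned}
$$

Both functions satisfy (i) and (ii). On $Q$, we have $g_{ij}+g_{ji}\le-(a+b)/4$. This gives (iii) when $a+b>0$. When $a=b=0$, we have $g_{ij}=\nu=-g_{ji}$, and (iii) holds outside the zero set of $\nu$. ∎

Set $g_{ii}=-1$, and call $\boldsymbol z\in Q$ *generic* if it avoids the exceptional hyperplanes of Lemma 3.3. Fix $\mu$. If $i$ and $j$ are drawn independently from $\mu$, then (iii) and symmetry give $\Pr[g_{ij}(\boldsymbol z)<0]\ge1/2$ for every generic $\boldsymbol z$.

We claim that there is a set $I$ of $O(n)$ indices such that, for every generic $\boldsymbol z$,

$$
\mu\{j\mid g_{ij}(\boldsymbol z)<0\}\ge3/8\qquad\text{for some }i\in I. \tag{3.3}
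$$

The sets $\{(i,j)\mid g_{ij}(\boldsymbol z)<0\}$, for $\boldsymbol z\in\mathbb R^n$, have VC dimension at most $n+1$. For a sample of $O(n)$ pairs, the expected largest deviation of their empirical measures is therefore at most $1/8$. By Jensen's inequality, this remains true after averaging over the second index of every pair. Hence some choice of the first indices satisfies (3.3).

Fix $i\in I$, and let $d-1\le k$ be the codimension of $F_i$. Define $\pi_i:\mathbb R^n\to\mathbb R^d$ to have as components the constant one and $d-1$ independent affine functions that vanish on $F_i$. By (i), every $g_{ij}$ is a linear functional of $\pi_i(\boldsymbol z)$. Apply Lemma 3.1 to these functionals with probabilities $\mu_j$.

For each $i\in I$, we put in $\mathcal H(\mu)$ one hyperplane that contains $F_i$, together with the nonempty preimages under $\pi_i$ of the facet hyperplanes of all the cones. For each $i\in I$ and each of its cones $\sigma$, we include the message $(D_{i,\sigma},1/4)$. Here $D_{i,\sigma}$ consists of the faces $F_j$ whose functional is negative on $\operatorname{int}\sigma$. There are $n^{O(k)}$ messages, so (S1) holds with $\tau=O(k\log n)$. The number of hyperplanes is bounded in terms of $n$.

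To verify (S2), let $X$ be a cell and choose a generic $\boldsymbol z\in\operatorname{int}X$. Take $i$ as in (3.3) and a cone $\sigma$ that contains $\pi_i(\boldsymbol z)$. By the choice of hyperplanes, $\pi_i(\operatorname{int}X)\subseteq\operatorname{int}\sigma$. If $g_{ij}(\boldsymbol z)<0$ and the corresponding functional does not take both signs on $\sigma$, then $F_j\in D_{i,\sigma}$. Thus $\mu(D_{i,\sigma})\ge3/8-1/8=1/4$.

No member $F_j$ of $D_{i,\sigma}$ is live in $X$. For $j\ne i$, this follows from (ii). For $j=i$, it holds because $F_i$ lies in a hyperplane of $\mathcal H(\mu)$. Hence $p(D_{i,\sigma})=0$, which proves (S2). ∎

### 3.2. Proof of Theorem 1.1.

Let $k=\lceil n^{2/3}\rceil$. We may take common values $\tau=O(n^{2/3}\log^3n)$ and $h=h(n)$ in Propositions 2.5 and 3.2. Below, $C$ denotes constants that depend only on $n$ and $q$. The parameter $R\ge4$ will be chosen at the end. Set

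$$
T=\lfloor2(\log_RL+2^q)\rfloor+1,\qquad\eta=\frac{\varepsilon}{T\sqrt n},\qquad\Lambda=\log(4L/\varepsilon).
$$

For a polytope $K\subseteq\mathcal Z$, let $\lambda_i(K)\le2^q$ be the number of proper faces of $P_i$ that are live in $K$. Define

$$
\Phi(K)=\sum_{i\,:\,\lambda_i(K)\ge1}R^{\lambda_i(K)} .
$$

If $\Phi(K)<1$, then $\operatorname{int}K$ meets the boundary of no $P_i$. In this case $K\subseteq P_i$ for some $i\in\{0,\dots,L\}$, and we call $K$ *terminal*. To a polytope $K$ that is not terminal, we apply a *phase*, which has three steps.

*Step 1: Contraction.* Let $\boldsymbol z_0$ be the centroid of $K$, and let $K^\circ=\boldsymbol z_0+(1-\eta)(K-\boldsymbol z_0)$. We construct a tree of $K^\circ$ and transfer it to $K$ by the inverse homothety. This moves every point by at most $\eta\sqrt n$.

*Step 2: Localization.* Describe $K$ by one inequality $\varphi_a\ge0$ per facet, scaled so that $\max_K\varphi_a=1$. By Minkowski's inequality for the centroid, $\varphi_a(\boldsymbol z_0)\ge1/(n+1)$. Hence $\eta/(n+1)\le\varphi_a\le1$ on $K^\circ$. Cut $K^\circ$ by the hyperplanes $\varphi_a=(5/6)^j$, for all $a$ and all $1\le j\le\lceil\log_{6/5}((n+1)/\eta)\rceil$.

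On each resulting cell $Q$, we have $\max_Q\varphi_a\le\frac65\min_Q\varphi_a$. Therefore $\varphi_a\ge\frac15\min_Q\varphi_a>0$ on $Q+4(Q-Q)$. So $Q$, and every polytope contained in it, satisfies (3.1).

*Step 3: Elimination.* For each $i$ with $\lambda_i(K)\ge1$, let $F_i$ be a face of $P_i$ of least dimension among those live in $K$. Give it weight $R^{\lambda_i(K)}$. In every cell $Q$, apply Propositions 2.5 and 2.2 to the faces $F_i$ of codimension at least $k$. In every leaf $Q'$ so obtained, apply Propositions 3.2 and 2.2 to the faces $F_i$ of codimension less than $k$ that are live in $Q'$. The resulting leaves are the *outputs* of the phase.

Let $K'\subseteq K$ be an output. The faces $F_i$ that are live in $K'$ have total weight at most $\Phi(K)/R$. For every other index $i$ that contributes to $\Phi(K)$, we have $\lambda_i(K')\le\lambda_i(K)-1$. Hence

$$
\Phi(K')\le\frac2R\,\Phi(K)\le R^{-1/2}\,\Phi(K).
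$$

We start with $K=\mathcal Z$, for which $\Phi(\mathcal Z)\le LR^{2^q}$, and apply a new phase to every output that is not terminal. Every branch ends after at most $T$ phases. Transferring the trees back as in Step 1 gives a branching tree of $\mathcal Z$. Each of its leaves is obtained from a terminal polytope by moving points by at most $T\eta\sqrt n=\varepsilon$. This tree therefore $\varepsilon$-refines the given polytopes.

It remains to count the leaves. Let $s=h^2(4\log R+1)$. Steps 1 and 2 create no new directions of facet normals, and Step 3 creates at most $2s$ for each output. Thus every polytope to which a phase is applied has at most

$$
2(n+2sT)\le C(\Lambda+\log R)
$$

facets. Since $\log((n+1)/\eta)\le C\Lambda$, Step 2 produces at most $(C\Lambda^2\log R)^n$ cells. By Proposition 2.2, a phase has at most

$$
(eR^4)^{2\tau}\,(C\Lambda\log R)^{3n}
$$

outputs, where $C$ does not depend on $R$.

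Choose $R=(C_1\Lambda)^{6n}$, with $C_1=C_1(n,q)$ so large that $(C\Lambda\log R)^{3n}\le R$. A phase then has at most $R^{11\tau}$ outputs. The total number of leaves is at most

$$
R^{11\tau T}\le\bigl(L^2R^{2^{q+1}+1}\bigr)^{11\tau}\le C\,L^{22\tau}\Lambda^{C}.
$$

Finally, $\Lambda\le(1+\log(2L))\log(2/\varepsilon)$, and any fixed power of $1+\log(2L)$ is at most $CL$. This gives (1.2). ∎

The cells of Step 2 play the role of Macbeath regions of $K$. They are the only source of the factor that depends on $\varepsilon$.

### 3.3. Consequences.

We first return to (1.1). The relaxation that a tree associates with a leaf $X$ is taken to be the convex hull of the graph of $f$ over $X$.

COROLLARY 3.4. *Suppose that $f$ has Lipschitz constant $\Gamma$ on $\mathcal Z$. Consider a PPR $\bigcup_i\bar P_i$ over a partition of $\mathcal Z$ into $L$ polytopes with at most $q$ facets each, and let $\varepsilon\in(0,1/2]$. There is a branching tree with at most (1.2) leaves such that the relaxation of each leaf lies within distance $(1+\Gamma)\varepsilon$ of a single $\bar P_i$.*

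*Proof.* Take the tree of Theorem 1.1. Since $P_0$ is empty, each leaf $X$ is within $\varepsilon$ of some $P_i$ with $i\ge1$. The graph of $f$ over $X$ is then within $(1+\Gamma)\varepsilon$ of $\bar P_i$. This neighborhood of $\bar P_i$ is convex. ∎

Thus, any bound on (1.1) that remains valid when the PPR is enlarged by $(1+\Gamma)\varepsilon$ has a branch-and-bound certificate of size (1.2).

We next obtain an exact binary space partition when the objects do not touch.

COROLLARY 3.5. *Consider $L$ polytopes in $\mathcal Z$, of arbitrary dimensions, with at most $q$ vertices each and at mutual distance at least $\delta\in(0,1/2]$. There is a branching tree of $\mathcal Z$ with at most $C(n,q)\,L^{c_0n^{2/3}\log^3n}(\log(2/\delta))^{C(n,q)}$ leaves, each of which meets at most one of the polytopes.*

*Proof.* Let $\beta=\delta/(4\sqrt n)$. Add the cube $[-\beta,\beta]^n$ to each polytope and intersect the sum with $\mathcal Z$. The enlarged polytopes are full-dimensional and pairwise disjoint, and their numbers of facets are bounded in terms of $n$ and $q$. Apply Theorem 1.1 to them with $\varepsilon=\beta/2$.

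A leaf within $\varepsilon$ of one enlarged polytope meets no other original polytope, because $\beta\sqrt n+\varepsilon<\delta$. A leaf within $\varepsilon$ of the leftover region meets no original polytope, because that region is at distance at least $\beta$ from all of them. ∎

For disjoint simplices whose vertices have $B$-bit rational coordinates, standard determinant estimates give $\log(1/\delta)\le C(n)B$. Corollary 3.5 then has an exponent that is sublinear in $n$ whenever $B=L^{o(1)}$.

*Remark 3.6.* In Theorem 1.1, consider the leaves that are within $\varepsilon$ of $P_0$. Their union contains every point of $\mathcal Z$ that is farther than $\varepsilon$ from all of $P_1,\dots,P_L$. This gives a counterpart, for general polytopes and up to tolerance $\varepsilon$, of the partition of the leftover region in [13, Proposition 3.1]. The logarithmic formulation of [21] models this union with $O(n^{2/3}\log^3n)\log L+C\log\log(16/\varepsilon)$ binary variables.

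### 3.4. A Lower Bound.

The exponent in Theorem 1.1 must grow with $n$. To show this, we adapt the grids of axis-parallel flats in [18, 5].

PROPOSITION 3.7. *Let $r$ be a prime power and let $n=r^2+r+1$. For all large $L$, there are at most $L$ disjoint hyper-rectangles in $\mathcal Z$ such that every tree that $\frac12L^{-n}$-refines them has at least $c_n(L/\log L)^{n/(r+1)}$ leaves, where $c_n>0$ depends only on $n$.*

*Proof.* Identify the coordinates with the points of a projective plane of order $r$. For each of its $n$ lines $E$, draw $\lfloor L/n\rfloor$ independent uniform points in $[0,1]^E$. For large $L$, two properties hold simultaneously with positive probability. First, all drawn coordinate values differ by more than $L^{-3}$. Second, for each $E$, the points meet every convex subset of $[0,1]^E$ of volume at least $\alpha=C(n)\log L/L$. The second property follows from [10], because a convex body contains an ellipsoid of comparable volume and ellipsoids have bounded VC dimension.

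To a point $\boldsymbol y$ drawn for $E$, associate the hyper-rectangle $\{\boldsymbol z\in\mathcal Z\mid\|\boldsymbol z_E-\boldsymbol y\|_\infty\le L^{-n}\}$. Any two lines share a coordinate, so these hyper-rectangles are disjoint. Let $\varepsilon=\frac12L^{-n}$. A leaf within $\varepsilon$ of one of them has volume at most $3L^{-n}$.

A leaf $X$ within $\varepsilon$ of the leftover region contains no $\boldsymbol z$ for which $\boldsymbol z_E$ is a drawn point. Its projection $X_E$ therefore has volume at most $\alpha$ for every line $E$. Each coordinate lies on $r+1$ lines, so the generalized Loomis–Whitney inequality [7] gives

$$
\operatorname{vol}(X)^{r+1}\le\prod_E\operatorname{vol}(X_E)\le\alpha^n .
$$

For large $L$, every leaf thus has volume at most $\alpha^{n/(r+1)}$. ∎

Here $n/(r+1)>\sqrt n-1$, and $\log(1/\varepsilon)$ is only logarithmic in $L$. Hence the exponent in (1.2) cannot be replaced by $\sqrt n-1$ in these dimensions.

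## 4. Conclusion.

We showed that, in fixed dimension, branching on hyperplanes reproduces any partition into $L$ polytopes of bounded complexity, up to a tolerance, with an exponent of $L$ that is $O(n^{2/3}\log^3n)$. The tolerance enters only through a polylogarithmic factor. The same bound holds for leftover regions and for exact binary space partitions of separated polytopes. Two questions remain open. For general families of interior-disjoint polytopes, the best exponent lies between about $\sqrt n$ and $n^{2/3}$, up to logarithmic factors, and we have not determined it. We also do not know whether the dependence on $\varepsilon$, which Theorem 1.2 avoids, can be removed from Theorem 1.1.

## REFERENCES

[1] A. V. Aho, J. D. Ullman, and M. Yannakakis, *On notions of information transfer in VLSI circuits*, in Proceedings of STOC, 1983, pp. 133–139.

[2] J. Bennett, A. Carbery, M. Christ, and T. Tao, *The Brascamp–Lieb inequalities: Finiteness, structure and extremals*, Geometric and Functional Analysis, 17 (2008), pp. 1343–1415.

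[3] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, *Near optimal distributed learning of halfspaces for two parties*, in Proceedings of COLT, 2021.

[4] T. M. Chan, *Klee's measure problem made easy*, in Proceedings of FOCS, 2013, pp. 410–419.

[5] A. Dumitrescu, J. S. B. Mitchell, and M. Sharir, *Binary space partitions for axis-parallel segments, rectangles, and hyperrectangles*, Discrete & Computational Geometry, 31 (2004), pp. 207–227.

[6] Y. Filmus, E. A. Hirsch, A. Riazanov, A. Smal, and M. Vinyals, *Proving unsatisfiability with hitting formulas*, arXiv:2302.06241.

[7] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Annals of Probability, 20 (1992), pp. 1893–1901.

[8] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, Journal of Computer and System Sciences, 65 (2002), pp. 612–625.

[9] D. Gosset and J. Smolin, *A compressed classical description of quantum states*, in Proceedings of TQC, 2019.

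[10] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete & Computational Geometry, 2 (1987), pp. 127–151.

[11] J. Hershberger, S. Suri, and C. D. Tóth, *Binary space partitions of orthogonal subdivisions*, SIAM Journal on Computing, 34 (2005), pp. 1380–1397.

[12] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, *Point location and active learning: Learning partitions almost optimally*, in Proceedings of FOCS, 2020.

[13] J. Kim, J.-P. P. Richard, and M. Tawarmalani, *Piecewise polyhedral relaxations of multilinear optimization*, manuscript.

[14] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Information and Computation, 108 (1994), pp. 212–261.

[15] Y. Lyubarskii and R. Vershynin, *Uncertainty principles and vector quantization*, IEEE Transactions on Information Theory, 56 (2010), pp. 3491–3501.

[16] S. Meiser, *Point location in arrangements of hyperplanes*, Information and Computation, 106 (1993), pp. 286–303.

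[17] M. S. Paterson and F. F. Yao, *Efficient binary space partitions for hidden-surface removal and solid modeling*, Discrete & Computational Geometry, 5 (1990), pp. 485–503.

[18] M. S. Paterson and F. F. Yao, *Optimal binary space partitions for orthogonal objects*, Journal of Algorithms, 13 (1992), pp. 99–113.

[19] R. Raz, *Exponential separation of quantum and classical communication complexity*, in Proceedings of STOC, 1999, pp. 358–367.

[20] C. D. Tóth, *Binary space partitions: Recent developments*, in Combinatorial and Computational Geometry, MSRI Publications 52, Cambridge University Press, 2005.

[21] J. P. Vielma, S. Ahmed, and G. Nemhauser, *Mixed-integer models for nonseparable piecewise-linear optimization: Unifying framework and extensions*, Operations Research, 58 (2010), pp. 303–315.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
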